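# Capacity and the Risk Reductions Attainable by Minimax Estimators of Location Vectors

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let X be one observation of a p-dimensional random vector with unknown location $\theta$, where $p\ge3$. A nonnegative function w is called attainable if some estimator has risk at most the minimax risk less $w(\theta)$ for every $\theta$. For squared error loss and a class of normal mixtures containing the normal and the finite-variance multivariate t, all attainable functions are determined up to a constant factor depending on the distribution. For general densities and losses satisfying integrability and nondegeneracy conditions, the sets on which a minimax estimator can reduce the risk uniformly are characterized by a capacity inequality. This inequality involves neither the density nor the loss. In the standard normal case with squared error loss, the largest uniform reduction on a hypersphere of large radius G is asymptotic to $2(p-2)\sqrt{\log G}/(\pi G)$. Estimators whose unbiased estimate of risk reduction is nonnegative can attain only $O(1/G)$.

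Key Words and Phrases. Minimax estimation, shrinkage estimator, location vector, concave loss, vague prior information, Hardy inequality, capacity.

AMS subject classifications. Primary 62C20; Secondary 62H12, 31B15.

## Section 1. Introduction

A vector $\theta$ in $\mathbb R^p$, $p\ge3$, is to be estimated from one observation $X=\theta+Z$, where the distribution P of Z is known. The loss is $L(\hat\theta-\theta)$. Under the assumptions of this paper X is minimax, with constant risk $R_0=EL(Z)$. Any estimator may be written $X+\gamma(X)$. The function $\gamma$ will be called its *shift*, and

$$\Delta(\theta)=R_0-EL(Z+\gamma(\theta+Z))$$

its *gain*. The minimax estimators are those with $\Delta\ge0$. A function $w\ge0$ is *attainable* if some estimator has $\Delta\ge w$ everywhere.

A minimax estimator other than X is usually chosen because of a guess that $\theta$ lies in some set K. The worth of the guess may be measured by

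$$\Gamma(K)=\sup\{t\ge0:\ t1_K\text{ is attainable}\}.$$

This is the reduction in risk that can be guaranteed when the guess is right, at no cost when it is wrong.

Bock [5] constructed minimax estimators which shift towards a ball, for spherically symmetric distributions and concave losses, building on Berger [1] and Brandwein and Strawderman [6]. She also observed that her estimators for a polyhedron do not shift towards its high-dimensional faces. For the normal distribution, Kuriki and Takemura [13] treated convex sets with smooth boundary, George [12] treated finitely many subspaces, and Bhagwat, Strawderman and George [3] obtained proper Bayes estimators for finitely many points. These papers give sufficient conditions for particular estimators to be minimax. They do not determine which guesses can be used, or how much the best estimator gains from them. Those are the questions considered here.

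Section 2 describes the attainable functions. Theorem 1 gives a pointwise description, exact up to a constant factor, for squared error loss and normal mixtures whose characteristic functions decay like the exponential of a power. Theorem 2 gives a description up to a fixed smoothing under general conditions (A1)–(A3). These conditions hold for squared error loss and any centered distribution with a finite nonsingular covariance matrix. They also hold for strictly increasing concave losses and unimodal spherical densities with $R_0$ and $E|Z|^{-2}$ finite.

Section 3 concerns guessed sets. Under (A1)–(A3), and when Z has a density, Theorem 3 shows that $\Gamma(K)>0$ if and only if K satisfies a capacity inequality which is the same for every distribution and loss. A convex set satisfies it exactly when it lies within a bounded distance of an affine subspace of codimension three. Theorem 4 gives the asymptotic value of $\Gamma$ for a large ball under a further smoothness condition. Theorem 5 gives its order for a large hypersphere in the setting of Theorem 1, with the exact constant in the normal case.

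The inadmissibility of X in general location problems is due to Brown [7]. The differential expression behind Theorem 2 appears in Berger's work on tail minimaxity [2], in the heuristics of Brown [9], and in Levit's second order asymptotic theory [14]. Here the risk inequalities are exact, hold at every $\theta$, and have converses valid for all estimators. DasGupta and Strawderman [10] studied the related problem of finding estimators of a normal mean with the same risk as a given one.

The letters c and C denote positive constants which may change from line to line. They may depend on p, P and L, and no uniformity in p is claimed. The closed ball of radius R about zero is $B_R$, and $K^r$ is the set of points at distance less than r from K.

## Section 2. The attainable risk reductions

For a positive definite matrix S write $|y|_S^2=y^TSy$. The *Hardy constant* of a measurable $w\ge0$ is

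$$[w]_S=\sup_{0\ne u\in C_c^\infty}\frac{\int wu^2}{\int|\nabla u|_S^2},\qquad [w]=[w]_I .$$

It is monotone, subadditive and translation invariant, and it does not increase under convolution with a probability measure. For compact E let $\operatorname{cap}(E)=\inf\{\int|\nabla u|^2: u\in C_c^\infty,\ u\ge1\text{ on }E\}$. Thus $\operatorname{cap}(B_R)=(p-2)\omega R^{p-2}$, where $\omega$ is the area of the unit sphere. Three known results will be used.

**(F1)** (Maz'ya [15, Chapter 2].) If $A=\sup_E\int_Ew/\operatorname{cap}(E)$, then $A\le[w]\le4A$. Integrating the potential of w against the equilibrium measure of E therefore gives $[w]\le C\sup_x\int w(y)|x-y|^{2-p}dy$.

**(F2)** (The Allegretto–Piepenbrink theorem; see [11, Theorem 1].) If w is smooth and $[w]_S\le1$, then $\operatorname{div}(S\nabla u)+wu=0$ has a smooth positive solution on $\mathbb R^p$.

**(F3)** (Maz'ya and Verbitsky [16].) The Hardy–Littlewood maximal operator $\mathsf M$ satisfies $[(\mathsf Mg)^2]\le C[g^2]$.

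### Subsection 2a: Squared error loss and mixtures of normals

First let Z be standard normal with density $\varphi$, and let $L(z)=|z|^2$. If the estimator is minimax, $\pi$ is a finite signed measure and $m=\varphi*\pi$, then

$$\int\Delta\,d\pi=\int(2\gamma\cdot\nabla m-|\gamma|^2m).\tag{1}$$

For $d\pi=u^2d\theta$ the Schwarz inequality gives $\int|\nabla m|^2/m\le4\int|\nabla u|^2$. Completing the square in (1) then shows that

$$[\Delta]\le4,\qquad[\varphi*|\gamma|^2]\le16.\tag{2}$$

This calculation goes back to Brown [8]. In the other direction, let w be smooth with $[w]\le4$, and take u from (F2) with $S=4I$. By the identity of Stein [18], the shift $2\nabla\log u$ has gain $\varphi*w$.

These classical facts do not decide whether a given w is attainable. For example, every multiple of the indicator of a hypersphere has Hardy constant zero. What is missing is how sharply a gain can be concentrated. The next theorem shows that smaller gains can be concentrated more sharply, and gives the rate.

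**Theorem 1.** *Let $L(z)=|z|^2$ and $Z=V^{1/2}N$, where N is standard normal, $V>0$ is independent of N, and $EV<\infty$. Assume that for some $\alpha>0$*

$$cs^\alpha\le-\log E\exp(-s^2V)\le Cs^\alpha\qquad(s\ge1).\tag{3}$$

*Put $r(t)=\{\log(e/t)\}^{-1/\alpha}$. For any function $w:\mathbb R^p\to[0,1]$ define*

$$w^\sharp(x)=\sup\{w(y):\ w(y)>0,\ |x-y|<r(w(y))\},\qquad\sup\emptyset=0 .$$

*There are positive constants $c_*$ and $C_*$, depending only on p and the distribution of V, such that*

*(a) if $[w^\sharp]\le c_*$, then w is attainable;*

*(b) if w is attainable, then $[w^\sharp]\le C_*$.*

**Remarks.** (1) The function $w^\sharp$ is lower semicontinuous, and $(\lambda w)^\sharp\le\lambda w^\sharp$ for $0<\lambda\le1$. Hence the necessary condition in (b) implies that a fixed multiple of w is attainable. Since no gain exceeds $R_0$, the restriction $w\le1$ also costs only a constant factor.

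(2) Condition (3) holds with $\alpha=2$ for the normal distribution and with $\alpha=1$ for the multivariate t. For the latter, $EV<\infty$ requires more than two degrees of freedom.

The proof uses Theorem 2 and is given at the end of the next subsection.

### Subsection 2b: A general loss function and distribution

Put $D(z,h)=L(z+h)-L(z)$ and $\rho(h)=ED(Z,h)$. The assumptions are as follows.

**(A1)** L is nonnegative and continuous, $L(z)\to\sup L\le\infty$ as $|z|\to\infty$, $R_0<\infty$, and $\rho(h)\ge c_0\min(|h|^2,1)$ for some $c_0>0$.

**(A2)** For P-almost every z, L has a gradient $\psi(z)$ at z, and for $|h|\le1$

$$|D(z,h)|\le a(z)|h|,\qquad D(z,h)\le\psi(z)\cdot h+b(z)|h|^2,$$

where $a,b\ge0$ and $E[(1+|Z|)a(Z)+b(Z)]<\infty$.

**(A3)** The matrix $M=E[Z\psi(Z)^T]$ is nonsingular.

Sharp constants require one more assumption.

**(A4)** There is a P-integrable symmetric matrix function J such that $Er_\varepsilon(Z)\to0$ as $\varepsilon\to0$, where

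$$r_\varepsilon(z)=\sup_{0<|h|\le\varepsilon}|h|^{-2}\,\big|D(z,h)-\psi(z)\cdot h-\tfrac12h^TJ(z)h\big|.$$

In that case $H=EJ(Z)$ is positive definite by (A1).

**Theorem 2.** *Assume (A1)–(A3) and let $S=I$. There are a constant $c>0$ and a smooth positive symmetric probability density $\kappa$ such that, for every measurable $w\ge0$,*

*(a) if $[w]_S\le c$, then $\kappa*w$ is attainable;*

*(b) if w is attainable, then $[\kappa*w]_S\le1/c$.*

*Moreover X is minimax, and the shift of every minimax estimator satisfies*

$$[\kappa*\min(|\gamma|^2,1)]<\infty.\tag{4}$$

*If (A4) also holds, the same statements are true with $S=2MH^{-1}M^T$ and any prescribed $c<1$, the density $\kappa$ depending on c.*

**Examples.** (1) Let $L(z)=|z|^2$, and let Z have mean zero and finite nonsingular covariance matrix $\Sigma$. Then (A1)–(A4) hold and $2MH^{-1}M^T=4\Sigma^2$.

(2) Let $L(z)=\ell(|z|^2)$ with $\ell$ continuous, concave and strictly increasing, and $\ell(0)=0$. Let Z have density $f(|z|)$ with f nonincreasing, and let $R_0$ and $E|Z|^{-2}$ be finite. Lemma 5 of the Appendix gives (A1)–(A3). It also gives (A4) for such functions as $\ell(t)=t^\beta$ with $0<\beta\le1$, $\log(1+t)$ and $t/(1+t)$. With the last two, the multivariate Cauchy distribution is included.

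**Remark.** For a spherical density f and squared error loss, the linear part of the gain is an average against $qf$, where $q(t)=\int_t^\infty sf(s)ds/f(t)$. The quadratic part is an average against f. The conditions on q in [1] and [5] serve to compare these averages. In the proof below the comparison is made by $\kappa$, which is almost unchanged by either average. No condition on q is needed.

**Proof of Theorem 2.** Since $\rho$ has a minimum at zero, $E\psi(Z)=0$. There are $\varepsilon\in(0,1]$, an integrable symmetric matrix function $J_+$ and a positive definite matrix $H_-$ such that

$$D(z,h)\le\psi(z)\cdot h+\tfrac12h^TJ_+(z)h,\qquad\rho(h)\ge\tfrac12h^TH_-h\qquad(|h|\le\varepsilon).\tag{5}$$

Indeed, one may take $J_+=2bI$ and $H_-=2c_0I$. The matrix $H_+=EJ_+(Z)$ is positive definite by (5). Under (A4) one may instead take $J_+=J+2r_\varepsilon I$ and $H_-=H-2Er_\varepsilon(Z)I$, so that $H_\pm$ are arbitrarily close to H. Put $S_\pm=2MH_\pm^{-1}M^T$. It suffices to prove (a) with $S_+$ and (b) with $S_-$, for every $c<1$.

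Let U be uniform on $[0,1]$ and independent of Z. The finite matrix measure

$$\mathcal M(A)=E[Z\psi(Z)^T1_A(-UZ)]\,M^{-1}$$

has total mass I. By Lemma 2 there are a probability density $k^*$ and an integrable matrix function B with $\mathcal M*B=k^*I$. In particular $\int B=I$. Fix a smooth compactly supported probability density $\mu$. Let $\nu$ be the sum of the following finite measures:

- those with densities $k^*$ and $k^**\mu$;
- the image of $\|J_+(z)\|\,\|B(y)\|\,P(dz)\,dy$ under $(z,y)\mapsto z-y$;
- the measure $L(z)P(dz)$;
- the law of UZ weighted by $a(Z)|Z|$.

Take $\kappa$ from Lemma 1 for this $\nu$ and a small $\eta$. The constants C below do not depend on $\eta$.

*Part (a).* Let $S=S_+$ and $[w]_S\le1$. Apply (F2) to $w_1=\mu*w$ and put $v=\nabla\log u$. Then

$$-\operatorname{div}(Sv)=w_1+|v|_S^2 .$$

For a test function g this gives

$$\int(w_1+|v|_S^2)g^2=2\int g\nabla g\cdot Sv\le\tfrac12\int|v|_S^2g^2+2\int|\nabla g|_S^2 ,$$

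so $[w_1+|v|_S^2]_S\le4$. Taking for g truncations of $\kappa(\theta-\cdot)^{1/2}$ shows that $\kappa*(w_1+|v|_S^2)\le C\eta^2$.

Put $\bar v=\kappa*v$ and $\mathcal E=\kappa*|v|_S^2$, so that $|\bar v|_S^2\le\mathcal E\le C\eta^2$. The field $\kappa(\theta-\cdot)Sv$ and its divergence are integrable, so that $\operatorname{div}(S\bar v)=\kappa*\operatorname{div}(Sv)$. For $0<t\le1$ define

$$\gamma=tM^{-1}B*(S\bar v).$$

This shift has bounded continuous first derivatives, and $|\gamma|\le C\eta\le\varepsilon$ for small $\eta$. Thus (5) applies to it.

Because $E\psi(Z)=0$, the linear term in (5) has expectation

$$\begin{aligned}E[\psi(Z)\cdot\gamma(\theta+Z)]&=\sum_{i,j}E[Z_i\psi_j(Z)\,\partial_i\gamma_j(\theta+UZ)]\\&=t\operatorname{div}(\mathcal M*B*S\bar v)(\theta)\\&=-t\,k^**\kappa*(w_1+|v|_S^2)(\theta)\\&\le-t(1-\eta)\{\kappa*w(\theta)+\mathcal E(\theta)\}.\end{aligned}$$

The last step uses $k^**\kappa\ge(1-\eta)\kappa$ and $k^**\mu*\kappa\ge(1-\eta)\kappa$.

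For the quadratic term put $h_0=tM^{-1}S\bar v(\theta)$. Then

$$\tfrac12h_0^TH_+h_0=t^2|\bar v(\theta)|_S^2\le t^2\mathcal E(\theta),$$

and

$$\gamma(\theta+z)-h_0=tM^{-1}\int B(y)S\{\bar v(\theta+z-y)-\bar v(\theta)\}\,dy .$$

The Schwarz inequality and (10) of Lemma 1 give

$$E\big[\|J_+(Z)\|\,|\gamma(\theta+Z)-h_0|^2\big]\le C\eta t^2\mathcal E(\theta).$$

Expanding about $h_0$, it follows that

$$\tfrac12E[\gamma(\theta+Z)^TJ_+(Z)\gamma(\theta+Z)]\le t^2(1+C\sqrt\eta)\,\mathcal E(\theta).$$

With $t=(1-\eta)/(1+C\sqrt\eta)$ the terms in $\mathcal E$ cancel, and $\Delta\ge t(1-\eta)\,\kappa*w$. The coefficient tends to one as $\eta\to0$. This proves (a).

*Part (b).* Let $S=S_-$ and fix $\zeta\in(0,1)$. By dominated convergence, $\varepsilon$ may be decreased so that

$$|E[D(Z,h)Z]-Mh|\le\zeta|h|\qquad(|h|\le\varepsilon).$$

There is then a $d>0$ such that

$$E[L(Z+h)e^{-d|Z|}]\ge R_0+2d\qquad(|h|\ge\varepsilon).$$

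Otherwise the inequality fails along some sequence $(d_n,h_n)$ with $d_n\to0$. Along a subsequence either $h_n\to h\ne0$ or $|h_n|\to\infty$. Fatou's lemma gives $\rho(h)\le0$ in the first case and $\sup L\le R_0$ in the second. Both contradict (A1).

Require $\eta\le\min(d,\zeta)$. For a test function u put $g=\kappa*u^2$, and now let $\mathcal E=\kappa*|\nabla u|_S^2$. For any estimator,

$$\int\Delta g=\int\Phi_x(\gamma(x))\,dx,\qquad\Phi_x(h)=-E[D(Z,h)g(x-Z)].$$

Lemma 1 gives $g(x-z)\ge e^{-\eta|z|}g(x)$ and $E[L(Z)g(x-Z)]\le(R_0+\eta)g(x)$. Hence

$$\Phi_x(h)\le-d\,g(x)\qquad(|h|\ge\varepsilon).$$

For $|h|\le\varepsilon$ put $s^2=\frac12h^TH_-h$. Lemma 1 gives

$$\begin{aligned}\Phi_x(h)&=-g(x)\rho(h)+E[D(Z,h)\,Z\cdot\nabla g(x-UZ)]\\&\le-gs^2+\nabla g\cdot Mh+2\zeta|h|\,\kappa*|\nabla(u^2)|\\&\le-gs^2+2(1+C\zeta)\,s\sqrt{g\mathcal E}.\end{aligned}$$

The last line uses $\nabla g\cdot Mh\le s|\nabla g|_S$ and $\kappa*|\nabla(u^2)|_S\le2\sqrt{g\mathcal E}$. The constant C does not depend on $\zeta$. Thus $\Phi_x(h)\le(1+C\zeta)^2\mathcal E(x)$ for all h, and

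$$\int(\kappa*\Delta)u^2=\int\Delta g\le(1+C\zeta)^2\int|\nabla u|_S^2 .$$

This proves (b). Dilating u shows that $\inf\Delta\le0$, so X is minimax. The same bounds give $\Phi_x(h)\le C\mathcal E(x)-c\,g(x)\min(|h|^2,1)$, which yields (4) when $\Delta\ge0$. q.e.d.

**Proof of Theorem 1.** Let $\varphi_v$ be the $N(0,vI)$ density. Put $f=E\varphi_V$ and $F=E[V\varphi_V]$. Then $\nabla F(z)=-zf(z)$, so a bounded shift has gain

$$\Delta=-2\operatorname{div}(F*\gamma)-f*|\gamma|^2 .$$

By (3), $\Pr(V\le s^{-2})\le\exp(1-cs^\alpha)$ for $s\ge1$. Hence V has all negative moments and f is bounded. Take $\kappa$ from Theorem 2 with $S=I$. The kernels k, $k_\Omega$ and $\chi_\Omega$ are defined at the start of the Appendix.

*Part (a).* Put $W=w^\sharp$. For $n\ge1$ let

$$A_n=\{e^{-n}<w\le e^{1-n}\},\qquad r_n=(n+1)^{-1/\alpha},$$

and let $w_n$ be $e^{-n}$ times the indicator of the $r_n$-neighborhood of $A_n$. Then $w_n\le W$. Summing geometric series gives $\sum w_n\le2W$ and $\sum\sqrt{w_n}\le3\sqrt W$.

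Let $\Omega_n=\max(1,c_1n^{1/\alpha})$. If $c_1$ is small, Lemma 3(a) supplies vector fields $T_n$ with

$$-2\operatorname{div}(F*T_n)=k_{\Omega_n}-k,\qquad\|T_n\|_1\le Ce^{n/4}.$$

The function $\tau=\sum e^{-n/2}|T_n|$ is integrable and does not depend on w. Consider the shift $\gamma_1=t\sum T_n*w_n$. The series converges uniformly, and

$$|\gamma_1|\le t\,\tau*\sum\sqrt{w_n}\le3t\,\tau*\sqrt W,\qquad|\gamma_1|^2\le Ct^2\,\tau*W .$$

Since $\Omega_nr_n$ is bounded below and $k(0)>0$, one has $k_{\Omega_n}*w_n\ge cw$ on $A_n$. The gain of $\gamma_1$ therefore satisfies

$$\Delta_1\ge ctw-(2tk+Ct^2f*\tau)*W .$$

Fix t so that $ct=2$.

Each of k and f is dominated by a positive, bounded, integrable, radially nonincreasing function g. Such a function satisfies $g\le C\kappa*g$, because $\kappa$ is bounded below on $B_1$. Hence

$$\Delta_1\ge2w-\kappa*g_1*W$$

for a fixed integrable $g_1\ge0$. Now $[g_1*W]\le\|g_1\|_1[W]$. If $[W]$ is small enough, Theorem 2(a) gives a shift $\gamma_0$ with gain at least $\kappa*g_1*W$. By convexity of the loss, $(\gamma_0+\gamma_1)/2$ has gain at least w.

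*Part (b).* Let $\Delta\ge w$. Average the inequality

$$u(x)^2\le2u(x+y)^2+2\{u(x+y)-u(x)\}^2$$

over $y\in B_1$ and integrate against $\Delta(x)dx$. Since $0\le\Delta\le R_0$, Theorem 2(b) gives

$$[\Delta]\le C[\kappa*\Delta]+2R_0\le C .$$

By (F3) it remains to show that

$$w^\sharp\le C(\mathsf M\sqrt\Delta)^2 .\tag{6}$$

The argument adapts Peetre's maximal inequality for band-limited functions [17]. Fix y with $t=w(y)>0$, and put $r=r(t)\le1$. Lemma 3(b), with $\Omega$ a large fixed multiple of $1/r$, gives

$$|\nabla\Delta|\le|\nabla\chi_\Omega|*\Delta+Ct .$$

The function $\Delta(z)(1+|z-y|/r)^{-2p}$ attains its maximum at some point $y'$. With $m=\Delta(y')$,

$$m\ge t(1+|y'-y|/r)^{2p},\qquad\Delta(z)\le m(1+|z-y'|/r)^{2p}\quad\text{for all }z .$$

Since $\chi$ is a Schwartz function, it follows that $|\nabla\Delta|\le Cm/r$ within distance r of $y'$. So $\Delta\ge m/2$ on a ball of radius $cr$ about $y'$, where $c\le1$. If $|x-y|<r$, this ball lies in the ball of radius $2r+|y'-y|$ about x. Therefore

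$$\mathsf M\sqrt\Delta(x)\ge c\sqrt m\,(1+|y'-y|/r)^{-p}\ge c\sqrt t .$$

Taking the supremum over y gives (6). q.e.d.

## Section 3. Estimators that shift towards a guessed set

The first theorem of this section determines which guesses yield a uniform gain.

**Theorem 3.** *Assume (A1)–(A3), and let Z have a density. For any nonempty set $K\subset\mathbb R^p$, $\Gamma(K)>0$ if and only if there is a finite A such that*

$$\operatorname{vol}(E\cap K^1)\le A\operatorname{cap}(E)\quad\text{for all compact }E .\tag{7}$$

**Corollary 1.** *Under the assumptions of Theorem 3:*

*(a) A convex set K has $\Gamma(K)>0$ if and only if it lies within a bounded distance of an affine subspace of dimension $p-3$.*

*(b) Every semialgebraic set K of dimension at most $p-3$ has $\Gamma(K)>0$. For a semialgebraic cone this bound on the dimension is also necessary.*

**Examples.** No minimax estimator gains uniformly on a polyhedron which contains a cone of dimension $p-2$, such as an orthant. To this extent the difficulty with high-dimensional faces noted in [5] is shared by all estimators. If $\theta$ is an $m\times n$ matrix and $r\le\min(m,n)$, the guess that its rank is at most r yields a uniform gain exactly when $(m-r)(n-r)\ge3$.

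**Proof of Theorem 3.** By (F1), condition (7) says that $[1_{K^1}]<\infty$. If it holds, Theorem 2(a) shows that a multiple of $\kappa*1_{K^1}$ is attainable. This function is bounded away from zero on K.

Conversely, suppose that a minimax estimator has $\Delta\ge t>0$ on K. Put $m=\min(|\gamma|,1)$ and let f be the density of Z. For all h,

$$-D(z,h)\le\{a(z)+L(z)\}\min(|h|,1).$$

Since $(a+L)f$ is integrable, there is an R with $\int\{(a+L)f-R1_{B_R}\}^+\le t/2$. For $\theta\in K$ it follows that

$$t\le t/2+R\int_{B_R}m(\theta+z)\,dz .$$

The Schwarz inequality and the positivity of $\kappa$ on $B_{R+1}$ show that $\kappa*m^2$ is bounded away from zero on $K^1$. Now (4) gives $[1_{K^1}]<\infty$. q.e.d.

**Proof of Corollary 1.** Suppose that $\operatorname{vol}(K^1\cap(x+B_R))=O(R^{p-3})$ uniformly in x and $R\ge1$. Summing over dyadic shells shows that $1_{K^1}$ has a bounded potential, so (7) follows from (F1). This applies to sets within a bounded distance of an affine subspace of dimension $p-3$. It also applies to semialgebraic sets of dimension $d\le p-3$. The part of such a set in any ball of radius $R\ge1$ is covered by $O(R^d)$ unit balls, uniformly in the center [19, Chapter 5].

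Suppose instead that $K^{1/2}$ contains flat $(p-2)$-dimensional discs of arbitrarily large radius. Let $T=\mathbb R^{p-2}\times\{y\in\mathbb R^2:|y|<1/2\}$. Rigid motions of test functions give $[1_{K^1}]\ge[1_T]$. A disc in the plane has capacity zero, so test functions $u_1(x/R)u_2(y)$ with $R\to\infty$ show that $[1_T]=\infty$. Thus (7) fails.

A semialgebraic cone of dimension at least $p-2$ contains a smooth piece of dimension $p-2$. Dilating this piece produces such discs.

For convex K, John's theorem gives an ellipsoid in $\overline K\cap B_n$ whose p-fold dilation about its center covers $\overline K\cap B_n$. If the $(p-2)$th largest semiaxes are unbounded in n, the discs exist. Otherwise each $K\cap B_n$ is within a fixed distance of an affine subspace of dimension $p-3$. A subsequential limit of these subspaces serves for K. q.e.d.

For a large solid set the best gain depends asymptotically on the distribution and the loss only through one matrix. Let $j_\nu$ denote the first positive zero of the Bessel function $J_\nu$.

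**Theorem 4.** *Assume (A1)–(A4) and put $S=2MH^{-1}M^T$. If K is compact with positive volume, then $G^2\Gamma(GK)\to1/[1_K]_S$ as $G\to\infty$. In particular, if $S=sI$, then*

$$\Gamma(B_G)\sim s\,j_{p/2-2}^2\,/\,G^2 .$$

**Example.** For the standard normal distribution and squared error loss, $s=4$. If $\theta$ is known to lie in $B_G$, so that the risk outside it is unrestricted, the best uniform gain is asymptotic to $4j_{p/2-1}^2/G^2$ (Bickel [4]). Thus remaining minimax outside the ball costs, to first order, exactly two dimensions. For $p=3$ the best minimax gain is asymptotic to $\pi^2/G^2$, while the James–Stein estimator gives $1/G^2$.

**Proof of Theorem 4.** Fix $c<1$ and take $\kappa$ from Theorem 2. Note that $[w(\cdot/G)]_S=G^2[w]_S$.

Apply Theorem 2(a) to a multiple of the indicator of $G(K^\varepsilon)$. The convolution of this indicator with $\kappa$ tends to one uniformly on GK. Hence

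$$\liminf G^2\Gamma(GK)\ge c/[1_{K^\varepsilon}]_S .$$

By Sobolev's inequality, $[1_{K^\varepsilon\setminus K}]_S\le C\operatorname{vol}(K^\varepsilon\setminus K)^{2/p}$, which tends to zero with $\varepsilon$.

Theorem 2(b) gives $G^2\Gamma(GK)\,[\kappa_G*1_K]_S\le1/c$, where $\kappa_G(x)=G^p\kappa(Gx)$. Since $\kappa_G*1_K\to1_K$ in $L^1$, one has $\liminf[\kappa_G*1_K]_S\ge[1_K]_S$. Letting $c\to1$ proves the first assertion.

For the ball put $j=j_{p/2-2}$ and

$$u(x)=\begin{cases}|x|^{1-p/2}J_{p/2-1}(j|x|),&|x|\le1,\\ |x|^{2-p}J_{p/2-1}(j),&|x|>1.\end{cases}$$

This function is positive because $j<j_{p/2-1}$. It is continuously differentiable because $(t^\nu J_\nu)'=t^\nu J_{\nu-1}$. It satisfies $-\nabla^2u=j^21_{B_1}u$, so for test functions g

$$\int|\nabla g|^2-j^2\int_{B_1}g^2=\int u^2|\nabla(g/u)|^2\ge0 .$$

Truncations of u make the right side tend to zero. Thus $[1_{B_1}]=j^{-2}$. q.e.d.

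When the guess is the hypersphere $\partial B_G$ itself, even the order of the best gain depends on the distribution.

**Theorem 5.** *(a) Under the assumptions of Theorem 1, for all large G,*

$$c\,(\log G)^{1/\alpha}/G\le\Gamma(\partial B_G)\le C(\log G)^{1/\alpha}/G .$$

*(b) For the standard normal distribution and squared error loss,*

$$\Gamma(\partial B_G)\sim\frac{2(p-2)}{\pi}\,\frac{\sqrt{\log G}}{G}\qquad(G\to\infty).$$

**Remark.** In the normal case, minimaxity is usually proved by showing that Stein's unbiased estimate of the gain, $W=-2\operatorname{div}\gamma-|\gamma|^2$, is nonnegative. Integration by parts then gives $[W]\le4$, so that $\int_{B_R}W\le CR^{p-2}$. By Lemma 4 with $\sigma$ a point mass at zero, the average of $\Delta=\varphi*W$ over $\partial B_G$ is at most $C/G$. All such estimators therefore fall short of (b) by an unbounded factor. The estimator (9) below has an oscillating shrinkage function.

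**Proof of Theorem 5.** *Part (a).* The function $(t1_{\partial B_G})^\sharp$ is t times the indicator of the shell $\{\,||x|-G|<r(t)\}$. By (F1), for $G\ge2$ its Hardy constant lies between two constant multiples of $t\,r(t)\,G$. The lower bound comes from $E=B_{G+1}$, and the upper bound from the potential of the shell. Now apply Theorem 1.

*Part (b).* Write $s=|x|-G$ and $t=|\theta|-G$, and let $\varphi^{(1)}$ be the standard normal density on the line. Fix $\varepsilon\in(0,1/2)$ and put $\lambda=2/\varepsilon$. Constants may now depend on $\varepsilon$. A Gaussian integral gives

$$\int\varphi^{(1)}(t-s)\,e^{i\xi s-s^2/(2\lambda)}ds=\Big(\frac{\lambda}{\lambda+1}\Big)^{1/2}\exp\Big\{\frac{2i\lambda\xi t-t^2-\lambda\xi^2}{2(\lambda+1)}\Big\}.\tag{8}$$

The two bounds use the classical extremal pair for nonnegative band-limited functions: the Fejér kernel and equally spaced point masses.

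*Lower bound.* Let $\Omega^2=(1-\varepsilon)\log G$ and

$$g(t)=e^{-t^2/(2\lambda+2)}\,\frac1{2\pi}\int_{-\Omega}^{\Omega}\Big(1-\frac{|\xi|}\Omega\Big)e^{i\xi t}\,d\xi .$$

Then $g\ge0$, $\int g\le1$ and $g(0)=\Omega/(2\pi)$. By (8), $g=\varphi^{(1)}*g_0$ for a real function $g_0$ with $\int g_0=\int g$ and

$$|g_0(s)|\le Ae^{-4|s|},\qquad A=C\Omega\exp\{(1+\varepsilon/2)\Omega^2/2\}=o(G^{1/2}).$$

Define

$$Q(s)=\int_{-\infty}^s\Big\{(1-\varepsilon)g_0(y)+\frac\varepsilon2e^{-|y|}\Big\}dy,\qquad\hat\theta(X)=\Big(1-\frac{2(p-2)\,Q(|X|-G)}{|X|^2}\Big)X .\tag{9}$$

By Stein's identity the gain is $4(p-2)\,\varphi*W_0$, where

$$W_0(x)=\frac{Q'(s)}{|x|}+(p-2)\frac{Q(s)\{1-Q(s)\}}{|x|^2}.$$

Let G be large. For $|s|>G/2$ one has $Q'(s)\ge\frac\varepsilon4e^{-|s|}$. Since $Q(-\infty)=0$ and $0\le Q(\infty)\le1$, with $Q(\infty)\ge\varepsilon$ and exponentially small tails, $0\le Q\le1$ there. For $|s|\le G/2$ the distance from $Q(s)$ to $[0,1]$ is at most $Ae^{-4|s|}$. In that range, therefore,

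$$Q(1-Q)\ge-2A^2e^{-4|s|},\qquad\big||x|^{-1}-G^{-1}\big|\le2|s|/G^2 .$$

Also $|x|^{-1}\ge G^{-1}e^{-|s|}$ everywhere. As $A^2=o(G)$, these bounds give

$$G\,W_0(x)\ge(1-\varepsilon)g_0(s)1_{\{|s|\le G/2\}}+\frac\varepsilon4e^{-2|s|}.$$

Convolve with $\varphi$. By Lemma 4 the first term becomes $(1-\varepsilon)g(t)+O(A/G)e^{-3|t|}$; the truncation of $g_0$ contributes only $O(Ae^{-G/2})e^{-3|t|}$. The second term becomes at least $ce^{-2|t|}$, which absorbs the error. Hence for every $\theta$

$$\Delta(\theta)\ge4(p-2)(1-\varepsilon)\,g(t)/G\ge0 .$$

Setting $t=0$ gives $\Gamma(\partial B_G)\ge2(p-2)(1-\varepsilon)\Omega/(\pi G)$.

*Upper bound.* Now let $\Omega^2=(1+\varepsilon)\log G$ and $h=2\pi/\Omega$. Let $\sigma$ be the restriction to $|s|\le\varepsilon G$ of the signed measure

$$e^{-s^2/(2\lambda)}\Big(h\sum_{n\in\mathbb Z}\delta_{nh}-ds\Big).$$

By Poisson summation the unrestricted measure equals $\sum_{n\ne0}e^{in\Omega s-s^2/(2\lambda)}$ as a distribution. Note that $(1+\varepsilon)\lambda/(\lambda+1)>1$. So (8) shows that $\varphi^{(1)}*\sigma$ and its derivative are $o(G^{-1/2})e^{-3|s|}$, uniformly in s. The restriction changes them by only $O(e^{-\varepsilon G})e^{-3|s|}$.

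Take $\tilde\sigma$ as in Lemma 4 and put $m=\varphi*\tilde\sigma$. Since $\|\sigma\|\le C$, that lemma gives

$$|m(x)|+|\nabla m(x)|\le o(G^{-1/2})\,e^{-3|s|}.$$

Consider any minimax estimator. By (2), $\int_{B_R}|\gamma|^2\le CR^{p-2}$ for $R\ge1$. Thus $\int|\gamma|^2e^{-3|s|}dx\le CG^{p-2}$, while $\int e^{-3|s|}dx\le CG^{p-1}$. From (1) and the Schwarz inequality,

$$\int\Delta\,d\tilde\sigma=o(G^{p-2}),$$

uniformly over minimax estimators.

Suppose that $\Delta\ge t_0$ on $\partial B_G$. Since $\Delta\ge0$, the spheres with $n\ne0$ may be discarded. Using (2) again,

$$t_0h\omega G^{p-1}\le\int_{B_{(1+\varepsilon)G}}\Delta+\int\Delta\,d\tilde\sigma\le4(p-2)\omega\{(1+\varepsilon)G\}^{p-2}+o(G^{p-2}).$$

Thus $\Gamma(\partial B_G)\le\{2(p-2)(1+\varepsilon)^{p-2}+o(1)\}\Omega/(\pi G)$. Let $\varepsilon\to0$ in both bounds. q.e.d.

## Appendix

Fix a Schwartz probability density k with $k(0)>0$ whose Fourier transform is supported in $B_1$. Fix also a real even Schwartz function $\chi$ whose Fourier transform equals one on $B_1$ and vanishes outside $B_2$. Put $k_\Omega(x)=\Omega^pk(\Omega x)$ and $\chi_\Omega(x)=\Omega^p\chi(\Omega x)$.

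**Lemma 1.** *Let $\nu$ be a finite measure on $\mathbb R^p$ and let $\eta>0$. There is a smooth positive symmetric probability density $\kappa$ with $|\nabla\kappa|\le\eta\kappa$ and*

$$\int|\kappa(x\pm y)-\kappa(x)|\,\nu(dy)\le\eta\,\kappa(x)\quad\text{for all }x .$$

*If $\kappa*|v|^2$ is finite, then*

$$\int|\kappa*v(x+y)-\kappa*v(x)|^2\,\nu(dy)\le2\eta\,\kappa*|v|^2(x).\tag{10}$$

**Proof.** After adding its reflection and rescaling, $\nu$ may be taken to be a symmetric probability measure. Let $\kappa_0$ be the density proportional to $\exp\{-\varepsilon(1+|x|^2)^{1/2}\}$. For $0<s<1$ form the resolvent

$$\kappa=(1-s)\sum_{n\ge0}s^n\nu^{*n}*\kappa_0 .$$

Then $|\nabla\kappa|\le\varepsilon\kappa$ and $\nu*\kappa\le\kappa/s$. Also $\kappa(x)-\kappa(x+y)\le(1-e^{-\varepsilon|y|})\kappa(x)$. From $|t|=t+2t^-$ it follows that

$$\int|\kappa(x+y)-\kappa(x)|\,\nu(dy)\le\Big\{\frac1s-1+2\int(1-e^{-\varepsilon|y|})\nu(dy)\Big\}\kappa(x).$$

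Take s near one and $\varepsilon$ small. For (10), apply the Schwarz inequality with the measure $|\kappa(x+y-z)-\kappa(x-z)|\,dz$, whose mass is at most two, and then integrate in y. q.e.d.

**Lemma 2.** *Let $\mathcal M$ be a finite matrix measure with total mass I. There are a probability density $k^*$ and an integrable matrix function B with $\mathcal M*B=k^*I$.*

**Proof.** This is Wiener's local inversion argument. Put

$$Y(x)=\int\{\chi_\Omega(x)-\chi_\Omega(x-y)\}\,\mathcal M(dy).$$

By dominated convergence $\|Y\|_1<1$ for small $\Omega$. Let $k^*=k_\Omega$ and $B=\sum_{n\ge0}Y^{*n}*k^*I$. Since $\chi_\Omega*B=B$,

$$B-\mathcal M*B=Y*B=B-k^*I .$$

q.e.d.

**Lemma 3.** *Make the assumptions of Theorem 1, let $F=E[V\varphi_V]$, and let $\Omega\ge1$.*

*(a) There is a vector field T with $-2\operatorname{div}(F*T)=k_\Omega-k$ and $\|T\|_1\le C\exp(C\Omega^\alpha)$.*

*(b) The gain of any minimax estimator is continuously differentiable, and*

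$$|\nabla\Delta-(\nabla\chi_\Omega)*\Delta|\le C\exp(-c\,\Omega^\alpha).$$

**Proof.** Recall that V has all negative moments. Recall also that the $L^1$ norm of a function is at most a constant times the sum of the $L^1$ norms of the derivatives, up to order $p+1$, of its Fourier transform.

(a) The field $Y(x)=\int_1^\Omega s^{p-1}x\,k(sx)\,ds$ satisfies $\operatorname{div}Y=k_\Omega-k$ and $\|Y\|_1\le C$. Its Fourier transform is supported in $B_\Omega$. By the Schwarz inequality and (3),

$$\hat F(\xi)=E[Ve^{-V|\xi|^2/2}]\ge\big(Ee^{-V|\xi|^2/4}\big)^2/EV^{-1}\ge c\exp(-C|\xi|^\alpha).$$

Every derivative of $\hat F$ is bounded on $|\xi|\ge1$. Write

$$\frac{\hat\chi(\xi/\Omega)}{\hat F(\xi)}=\frac{\hat\chi(\xi)}{\hat F(\xi)}+\frac{\hat\chi(\xi/\Omega)-\hat\chi(\xi)}{\hat F(\xi)} .$$

The first term is the transform of an integrable function by Wiener's lemma, since $\hat F$ has no zero on the compact support of $\hat\chi$. The second is supported in $1\le|\xi|\le2\Omega$, and its derivatives up to order $p+1$ are at most $C\exp(C\Omega^\alpha)$. So the sum is the transform of a function A with $\|A\|_1\le C\exp(C\Omega^\alpha)$. Take $T=-\frac12A*Y$.

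(b) Minimaxity gives $E|\gamma(\theta+Z)|^2\le4R_0$. Hence the integral of $|\gamma|+|\gamma|^2$ over any unit ball is at most C. Conditioning on V gives $\Delta=E[\varphi_{V/2}*\Psi_V]$, where

$$\Psi_v=-2v\operatorname{div}(\varphi_{v/2}*\gamma)-\varphi_{v/2}*|\gamma|^2,\qquad|\Psi_v|\le C(1+v^{1/2})(1+v^{-p/2}).$$

This bound permits differentiation under the expectation. Moreover

$$\|\nabla\varphi_{v/2}-\chi_\Omega*\nabla\varphi_{v/2}\|_1\le Cv^{-1/2}e^{-v\Omega^2/8}.$$

To see this, rescale to $v=1$, which replaces $\Omega$ by $\Omega'=v^{1/2}\Omega$. The bound is trivial for $\Omega'\le1$. For $\Omega'>1$ it follows by differentiating the transform $i\xi e^{-|\xi|^2/4}\{1-\hat\chi(\xi/\Omega')\}$.

The quantity in (b) is therefore at most

$$CE\big[(1+V^{-(p+1)/2})e^{-V\Omega^2/8}\big].$$

The Schwarz inequality and (3) complete the proof. q.e.d.

**Lemma 4.** *Let $G\ge4$, and let $\sigma$ be a finite signed measure on $[-G/2,G/2]$. Put $\|\sigma\|=\int e^{3|s|}|\sigma|(ds)$. Let $\tilde\sigma$ be the mixture, with weights $\sigma(ds)$, of the surface measures on $\partial B_{G+s}$. Regard $\varphi*\tilde\sigma$ as a function of $t=|x|-G$. Then $\varphi*\tilde\sigma-\varphi^{(1)}*\sigma$ and its derivative in t are bounded in absolute value by $C\|\sigma\|G^{-1}e^{-3|t|}$.*

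**Proof.** It suffices to obtain the bound $CG^{-1}e^{-3|t-s|}$ when $\sigma$ is a unit mass at s. Put $r=G+t$ and $R=G+s$.

If $|r-R|\ge G/4$, both functions and their derivatives are at most $CG^{p-1}e^{-(r-R)^2/4}$, which is enough. Otherwise use the formula

$$\varphi*\tilde\sigma=(R/r)^{(p-1)/2}\beta(rR)\,\varphi^{(1)}(r-R),\qquad\beta(z)=\sqrt{2\pi z}\,e^{-z}I_{p/2-1}(z),$$

where $I_\nu$ is the modified Bessel function. Its asymptotic expansion gives $\beta(z)=1+O(z^{-1})$ and $\beta'(z)=O(z^{-2})$. So the factor multiplying $\varphi^{(1)}(r-R)$ is $1+O((1+|r-R|)/G)$, and its derivative in r is $O(1/G)$. q.e.d.

**Lemma 5.** *In Example (2) following Theorem 2, (A1)–(A3) hold. If also $\ell$ is twice continuously differentiable on $(0,\infty)$ with $t^2|\ell''(t)|\le C\ell(t)$, then (A4) holds and $2MH^{-1}M^T$ is a multiple of I.*

**Proof.** Put $b(z)=L(z)/|z|^2$. Concavity gives $\ell'(|z|^2)\le b(z)\le\ell(1)(1+|z|^{-2})$. For almost every z and all h it also gives

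$$|D(z,h)|\le b(z)(2|z||h|+|h|^2),\qquad D(z,h)\le\ell'(|z|^2)(2z\cdot h+|h|^2).$$

Since $E[(1+|Z|^2)b(Z)]<\infty$, (A2) holds with $a(z)=(1+2|z|)b(z)$. By symmetry $M=(2/p)E[|Z|^2\ell'(|Z|^2)]\,I$, which gives (A3).

Writing f and L as integrals of indicators,

$$\rho(h)=\iint\big\{\operatorname{vol}(B_s\cap B_t)-\operatorname{vol}((B_s-h)\cap B_t)\big\}\,2s\ell'(s^2)\,ds\,(-df(t)).$$

The integrand is nonnegative and nondecreasing in $|h|$. Choose a compact interval in $(0,\infty)$ to which $-df$ gives positive mass. For t in this interval, h small and $|s-t|\le c|h|$, the expression in braces is at least $c|h|$, and $s\ell'(s^2)$ is bounded below. So $\rho(h)\ge c|h|^2$ for small h. Monotonicity gives (A1).

For (A4) let J be the Hessian of L. Within distance $|z|/2$ of z it is bounded by $Cb(z)$. When $|h|\ge|z|/2$, each of $D(z,h)$, $\psi(z)\cdot h$ and $h^TJ(z)h$ is bounded in absolute value by $Cb(z)|h|^2$. Hence $r_\varepsilon\le Cb$, and $r_\varepsilon(z)\to0$ for $z\ne0$. Dominated convergence gives (A4). By symmetry H is a multiple of I. q.e.d.

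## References

[1] Berger, J. (1975). "Minimax estimation of location vectors for a wide class of densities". Ann. Statist. 3, 1318–1328.

[2] Berger, J. (1976). "Tail minimaxity in location vector problems and its applications". Ann. Statist. 4, 33–50.

[3] Bhagwat, P., Strawderman, W. E. and George, E. I. (2026). "Proper Bayes minimax multiple shrinkage estimation". arXiv:2607.23717.

[4] Bickel, P. J. (1981). "Minimax estimation of the mean of a normal distribution when the parameter space is restricted". Ann. Statist. 9, 1301–1309.

[5] Bock, M. E. (1983). "Minimax estimators that shift towards a hypersphere for location vectors of spherically symmetric distributions". Purdue University Statistics Department Technical Report #81-51, revised.

[6] Brandwein, A. C. and Strawderman, W. E. (1980). "Minimax estimation of location parameters for spherically symmetric distributions with concave loss". Ann. Statist. 8, 279–284.

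[7] Brown, L. D. (1966). "On the admissibility of invariant estimators of one or more location parameters". Ann. Math. Statist. 37, 1087–1136.

[8] Brown, L. D. (1971). "Admissible estimators, recurrent diffusions, and insoluble boundary value problems". Ann. Math. Statist. 42, 855–903.

[9] Brown, L. D. (1979). "A heuristic method for determining admissibility of estimators—with applications". Ann. Statist. 7, 960–994.

[10] DasGupta, A. and Strawderman, W. E. (1997). "All estimates with a given risk, Riccati differential equations and a new proof of a theorem of Brown". Ann. Statist. 25, 1208–1221.

[11] Fischer-Colbrie, D. and Schoen, R. (1980). "The structure of complete stable minimal surfaces in 3-manifolds of non-negative scalar curvature". Comm. Pure Appl. Math. 33, 199–211.

[12] George, E. I. (1986). "Minimax multiple shrinkage estimation". Ann. Statist. 14, 188–205.

[13] Kuriki, S. and Takemura, A. (2000). "Shrinkage estimation towards a closed convex set with a smooth boundary". J. Multivariate Anal. 75, 79–111.

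[14] Levit, B. Ya. (1982). "Minimax estimation and positive solutions of elliptic equations". Theory Probab. Appl. 27, 563–586.

[15] Maz'ya, V. (2011). *Sobolev Spaces*, second edition. Springer.

[16] Maz'ya, V. G. and Verbitsky, I. E. (1995). "Capacitary inequalities for fractional integrals, with applications to partial differential equations and Sobolev multipliers". Ark. Mat. 33, 81–115.

[17] Peetre, J. (1975). "On spaces of Triebel–Lizorkin type". Ark. Mat. 13, 123–130.

[18] Stein, C. (1981). "Estimation of the mean of a multivariate normal distribution". Ann. Statist. 9, 1135–1151.

[19] Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer.
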